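# Truncation thresholds for strong convergence in symmetric split equality problems with infinite families of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split equality common fixed point problem in Hilbert spaces when step $n$ uses only the first $m_n$ members of each infinite family and no viscosity term is added. Here $\{m_n\}$ is nondecreasing and unbounded. For the simultaneous algorithm with fixed weights and odd strictly pseudocontractive mappings, which include the linear demicontractive ones, we prove strong convergence whenever the omitted weights $t_n$ satisfy $\sum_n(t_1+2t_2+\dots+nt_n)^{-1}=\infty$. For cyclic projections onto symmetric closed convex sets we prove it whenever $\sum_n(nm_n)^{-1}=\infty$. These conditions are also necessary for convergence on all linear problems, provided that $t_{Cn}\le t_n/2$, respectively $m_{Cn}>m_n$, for some integer $C$ and all large $n$. In particular, the von Neumann–Halperin theorem fails for the order $1;\,1,2;\,1,2,3;\dots$. For linear mappings the simultaneous algorithm also converges strongly when $m_n-\log_2\log n$ is unbounded below. A bounded difference is not enough if the weights decay at most geometrically.

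*2020 Mathematics Subject Classification.* 47H09, 47J25, 47J26, 46C05.

*Key words and phrases.* Split equality common fixed point problem, infinite family, demicontractive mapping, truncation, products of projections, strong convergence.

## 1. Introduction

Split problems ask for points that satisfy constraints in different spaces and are linked by linear operators. They arise in image reconstruction and in the planning of radiation therapy [5, 6]. Let $X_1,X_2,X_3$ be real Hilbert spaces, and let $A:X_1\to X_3$ and $B:X_2\to X_3$ be bounded linear operators. Given mappings $S_i:X_1\to X_1$ and $T_i:X_2\to X_2$, the *split equality common fixed point problem* is to find a point of

$$\Omega=\Big\{(x,y)\in\bigcap_{i=1}^\infty Fix(S_i)\times\bigcap_{i=1}^\infty Fix(T_i): Ax=By\Big\}.$$

For one mapping in each space the problem is due to Moudafi and Al-Shemas [16], whose algorithm applies the two mappings to

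$$z_n=x_n-\gamma A^*(Ax_n-By_n),\qquad w_n=y_n+\gamma B^*(Ax_n-By_n).\tag{1.1}$$

Eslamian [8] treated infinite families of demicontractive mappings by an anchored algorithm that sums an infinite series at every step. Hanjing and Suantai [12] asked whether the series can be avoided without losing strong convergence. They showed that it can, using the update

$$x_{n+1}=\theta_nf_1(x_n)+(1-\theta_n)\Big(z_n+\sum_{i=1}^n\alpha_{n,i}\alpha_n(S_i-I)z_n\Big)\tag{1.2}$$

and a similar one for $y_{n+1}$. Here $f_1$ is a contraction, $\theta_n\to0$ and $\sum\theta_n=\infty$.

In (1.2) strong convergence is produced by the viscosity term, which conceals the effect of truncating the family. The term also has a cost. Since $\sum\theta_n=\infty$, the errors cannot be summable unless the contractions already fix the limit.

For general nonlinear mappings some such term is needed even for finite families [9, 14]. For symmetric problems with finitely many mappings it is not. Baillon, Bruck and Reich [2] proved that the iterates of an odd, nonexpansive, asymptotically regular mapping converge strongly, and this also covers the full series with fixed weights. Halperin [11], extending a theorem of von Neumann, proved strong convergence of cyclic projections onto finitely many subspaces. These are therefore the settings in which the effect of truncation alone can be measured.

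**Question.** How many members of an infinite family should be used at step $n$ for these strong convergence theorems to remain true?

With $z_n,w_n$ as in (1.1), we consider the *simultaneous algorithm*

$$x_{n+1}=z_n+\lambda\sum_{i=1}^{m_n}\alpha_i(S_i-I)z_n,\qquad y_{n+1}=w_n+\lambda\sum_{i=1}^{m_n}\alpha_i(T_i-I)w_n,\tag{1.3}$$

and, writing $S^\lambda=I+\lambda(S-I)$, the *cyclic algorithm*

$$x_{n+1}=S^\lambda_{m_n}\cdots S^\lambda_1z_n,\qquad y_{n+1}=T^\lambda_{m_n}\cdots T^\lambda_1w_n.\tag{1.4}$$

For $m_n=n$, (1.3) is the algorithm of [12] with fixed weights and without viscosity. Throughout the paper we assume:

- (C1) all $S_i,T_i$ are $k$-demicontractive for one $k<1$, $\ 0<\lambda<1-k$, $\ \gamma>0$ and $\gamma(\|A\|^2+\|B\|^2)<2$;
- (C2) $\alpha_i>0$ and $\sum_{i=1}^\infty\alpha_i=1$;
- (C3) $\{m_n\}$ is a nondecreasing unbounded sequence of positive integers.

Let $t_n=\sum_{i>m_n}\alpha_i$ be the weight omitted at step $n$. For odd $k$-strictly pseudocontractive mappings we prove that (1.3) converges strongly if

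$$\sum_{n=1}^\infty\frac1{t_1+2t_2+\dots+nt_n}=\infty.\tag{1.5}$$

For mappings with symmetric fixed point sets and a uniform error bound, such as projections onto symmetric closed convex sets, we prove that (1.4) converges strongly if

$$\sum_{n=1}^\infty\frac1{nm_n}=\infty.\tag{1.6}$$

Both conditions are necessary for convergence on all linear problems when the truncation is regular. This means $t_{Cn}\le t_n/2$ for (1.3), and $m_{Cn}>m_n$ for (1.4) with projections and $\lambda=1$, for some $C$ and all large $n$. Thus, among regular truncations, the simultaneous algorithm must admit new mappings fast enough and the cyclic one slowly enough. For linear mappings, (1.3) has a second range of convergence, below $m_n=\log_2\log n$. We do not classify all irregular truncations.

The closest earlier results known to us are the following. The usual theory of summable errors applies to (1.3) when $\sum t_n<\infty$, whereas (1.5) allows $t_n\sim(\log n)/n$. Ando, Miyamoto and Ozawa [1] proved that the products of a decreasing sequence of positive contractions converge strongly. This covers partial sums of orthogonal projections and back-and-forth sweeps, but the steps studied here need not be self-adjoint. Sakai [18] extended Halperin's theorem to finitely many subspaces visited with bounded gaps, while for arbitrary orders it fails [15]. Recent work on infinite families includes [3, 7]. We know of no earlier necessary and sufficient condition on the truncation level.

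Our convergence proofs borrow three devices: the comparison of an orbit with its reflected shift [2], the testing of early steps against a late iterate [18], and the use of Hardy's inequality as for weak greedy algorithms [19]. Our divergent orbits pass slowly through an orthonormal sequence, as do those in [14, 15]. One construction uses the phase acquired along a closed chain of projections in $\mathbb C^2$, which goes back to Pancharatnam [17].

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, $\log$ for the natural logarithm, and $\mathbf i$ for the imaginary unit. The space $\mathbb C^N$ is regarded as a real Hilbert space.

## 2. Preliminaries

Let $X$ be a real Hilbert space, and let $P_E$ denote the metric projection onto a nonempty closed convex set $E$. We call $E$ *symmetric* if $E=-E$.

**Definition 2.1.** Let $k<1$ and $\beta=(1-k)/2$. Let $S:X\to X$ and $D=I-S$. The mapping $S$ is

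(i) *$k$-demicontractive* if $Fix(S)\neq\emptyset$ and $\langle Dx,x-p\rangle\ge\beta\|Dx\|^2$ for all $x\in X$ and $p\in Fix(S)$;

(ii) *$k$-strictly pseudocontractive* if $\langle Dx-Dy,x-y\rangle\ge\beta\|Dx-Dy\|^2$ for all $x,y\in X$;

(iii) *odd* if $S(-x)=-Sx$ for all $x\in X$.

**Remark 2.1.** The inequality in (i) is equivalent to $\|Sx-p\|^2\le\|x-p\|^2+k\|x-Sx\|^2$. It exhibits $Fix(S)$ as an intersection of closed half-spaces, so this set is closed and convex. A linear mapping satisfies (i) if and only if it satisfies (ii). Condition (ii) says that $I-2\beta D$ is nonexpansive. Metric projections satisfy (i) and (ii) with $k=-1$, so (C1) allows $\lambda=1$ for them.

**Lemma 2.1** (Opial, Browder; see [4]).

(i) *Let $\emptyset\ne E\subset X$. If $\{\|u_n-p\|\}$ is nonincreasing for every $p\in E$ and all weak cluster points of $\{u_n\}$ lie in $E$, then $\{u_n\}$ converges weakly to a point of $E$.*

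(ii) *If $F:X\to X$ is nonexpansive, $u_n\rightharpoonup u$ and $u_n-Fu_n\to0$, then $Fu=u$.*

**Lemma 2.2** (Hardy; see [13]). *For nonnegative numbers $\rho_l$,*
$$\sum_{n=1}^\infty\Big(\frac1n\sum_{l=1}^n\rho_l\Big)^2\le4\sum_{l=1}^\infty\rho_l^2 .$$

**Lemma 2.3** (Mean ergodic theorem). *If $F$ is linear and $\|F\|\le1$, then $Fix(F)=Fix(F^*)$, and $(I+\tau(I-F))^{-1}u\to P_{Fix(F)}u$ as $\tau\to\infty$ for every $u\in X$.*

**Lemma 2.4.** *Let $U_n:X\to X$ be nonexpansive. Suppose that $\{v_n\}$ has an orthonormal subsequence and that $\sum_n\|U_nv_n-v_{n+1}\|\le1/2$. Then the sequence $x_1=v_1$, $x_{n+1}=U_nx_n$ does not converge strongly.*

*Proof.* We have $\|x_{n+1}-v_{n+1}\|\le\|x_n-v_n\|+\|U_nv_n-v_{n+1}\|$, so $\|x_n-v_n\|\le1/2$ for all $n$. Hence $\{x_n\}$ has a subsequence whose mutual distances are at least $\sqrt2-1$. □

## 3. Main results

We work in $X=X_1\times X_2$ and put
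$$u_n=(x_n,y_n),\quad G(x,y)=Ax-By,\quad W=I-\gamma G^*G,\quad R_i(x,y)=(S_ix,T_iy),\quad D_i=I-R_i .$$
Then $Wu_n=(z_n,w_n)$, and $R_i$ inherits from $S_i$ and $T_i$ each property in Definition 2.1. Algorithm (1.3) becomes
$$u_{n+1}=F_{m_n}u_n,\qquad F_m=\Big(I-\lambda\sum_{i\le m}\alpha_iD_i\Big)W .$$
In all counterexamples we take $A=B=0$ and $T_i=I$, so that $z_n=x_n$ and only $\{x_n\}$ matters.

Let $d_i$ be the number of steps that omit the index $i$. Thus $i\le m_n$ if and only if $n>d_i$, and $t_n=\sum_{d_i\ge n}\alpha_i$. Define
$$\Phi(n)=\sum_{i=1}^\infty\alpha_i\min\{n,d_i\}^2=\sum_{l=1}^n(2l-1)t_l .$$
Then $\Phi(n)$ increases, $\Phi(n)/n^2$ does not increase, and (1.5) is equivalent to $\sum1/\Phi(n)=\infty$.

**Lemma 3.1.** *Let $c=2-\max\{\gamma\|G\|^2,\lambda/\beta\}\in(0,2)$, $p\in\Omega$ and $v\in X$. Let $\delta$ be any of the vectors $\gamma G^*Gv$, $\lambda D_iv$, $\lambda\sum_{i\le m}\alpha_iD_iv$. Then*
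$$\|\delta\|^2\le(2-c)\langle\delta,v-p\rangle,\qquad\|v-\delta-p\|^2\le\|v-p\|^2-c\langle\delta,v-p\rangle.\tag{3.1}$$
*If the $R_i$ are $k$-strictly pseudocontractive, then every $F_m$ is nonexpansive.*

*Proof.* For the first vector, $\langle\delta,v-p\rangle=\gamma\|Gv\|^2$ and $\|\delta\|^2\le\gamma^2\|G\|^2\|Gv\|^2$. For the other two, use Definition 2.1(i) and $\|\sum\alpha_iD_iv\|^2\le\sum\alpha_i\|D_iv\|^2$. This proves the first inequality, and the second follows by expanding the square. The same computation for differences proves the last assertion. □

When $0\in\Omega$, we put $q_m(u)=\gamma\|Gu\|^2+\lambda\sum_{i\le m}\alpha_i\langle D_iWu,Wu\rangle$. This quantity is nondecreasing in $m$. Applying (3.1) with $p=0$ to the two factors of $F_m$ gives
$$c\,q_m(u)\le\|u\|^2-\|F_mu\|^2\le2q_m(u),\qquad\|u-F_mu\|^2\le4q_m(u).\tag{3.2}$$

We begin with the simultaneous algorithm.

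**Theorem 3.1.** *Assume (C1)–(C3), and let all $S_i,T_i$ be odd and $k$-strictly pseudocontractive. If (1.5) holds, then the sequence generated by (1.3) converges strongly to a point of $\Omega$.*

*Proof.* Oddness gives $0\in\Omega$. By (3.2), $r=\lim\|u_n\|$ exists, $u_{n+1}-u_n\to0$, $Gu_n\to0$, and
$$\sum_{n=1}^\infty\sum_{i\le m_n}\alpha_i\|D_iWu_n\|^2<\infty.\tag{3.3}$$
Thus $Wu_n-u_n\to0$ and $D_iWu_n\to0$ for every $i$. Lemmas 2.1 and 3.1 show that $u_n\rightharpoonup u^*$ for some $u^*\in\Omega$.

Fix $h\ge1$. Since $F_{m_n}$ is odd and nonexpansive, $\|F_{m_n}u_{n+h}+F_{m_n}u_n\|\le\|u_{n+h}+u_n\|$. Therefore
$$\|u_{n+h+1}+u_{n+1}\|\le\|u_{n+h}+u_n\|+\lambda\sum_{m_n<i\le m_{n+h}}\alpha_i\|D_iWu_{n+h}\| .$$
The left side tends to $2r$ as $n\to\infty$. Hence, for every $N$,
$$2r\le\|u_{N+h}+u_N\|+\lambda E(h),\qquad E(h)=\sum_{n=1}^\infty\ \sum_{m_n<i\le m_{n+h}}\alpha_i\|D_iWu_{n+h}\|.\tag{3.4}$$

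We show that $\liminf_hE(h)=0$. Put $\rho_i(a)=\|D_iWu_{d_i+a}\|$ for $a\ge1$. Then (3.3) says that $\sum_i\alpha_i\sum_a\rho_i(a)^2<\infty$. The index $i$ occurs in the $n$th term of $E(h)$ exactly when $1\le n\le d_i<n+h$. For $a=n+h-d_i$ this means
$$h-\min\{h,d_i\}<a\le h .$$
Let $M_i(h)$ be the mean of $\rho_i(a)$ over this range, with $M_i(h)=0$ if $d_i=0$. By the Cauchy–Schwarz inequality,
$$E(h)^2=\Big(\sum_i\alpha_i\min\{h,d_i\}M_i(h)\Big)^2\le\Phi(h)\sum_i\alpha_iM_i(h)^2 .$$

For $h\le d_i$ the numbers $M_i(h)$ are the means in Lemma 2.2. For $h>d_i$ they are moving averages of fixed length, so the sum of their squares is at most $\sum_a\rho_i(a)^2$. Consequently
$$\sum_{h=1}^\infty\frac{E(h)^2}{\Phi(h)}\le5\sum_i\alpha_i\sum_a\rho_i(a)^2<\infty .$$
Since $\sum1/\Phi(h)=\infty$, we have $E(h)\to0$ along a subsequence.

Let $h\to\infty$ along this subsequence in (3.4). We obtain
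$$4r^2\le r^2+2\langle u^*,u_N\rangle+\|u_N\|^2 .$$
Letting $N\to\infty$ gives $r\le\|u^*\|$. Together with $u_n\rightharpoonup u^*$, this proves $u_n\to u^*$. □

The next lemma supplies the counterexamples for (1.3). In each time interval the mappings that enter first start a rotation, and those that enter later stop it.

**Lemma 3.2.** *Let $k,\lambda,\{\alpha_i\},\{m_n\}$ be as in (C1)–(C3). For integers $0\le a_0<a_1<\cdots$ put*
$$\ell_j=a_j-a_{j-1},\qquad I_j=\{i:a_{j-1}\le d_i\le a_j\},\qquad V_j=\min_{\mu\in\mathbb R}\sum_{i\in I_j}\alpha_i(d_i-\mu)^2 .$$
*Suppose that all $V_j$ are positive and that one of the following holds:*

(a) $\sum_j(\ell_j+\ell_{j+1})/V_j<\infty$;

(b) *no $d_i$ lies strictly between two consecutive $a_j$, and there are positive integers $N_j$ with*
$$\sum_j\frac{N_j^2}{V_j}\Big(\ell_j+\frac{\ell_{j+1}(1+\log\ell_{j+1})}{N_{j+1}}\Big)<\infty .$$

*Then there are linear $k$-demicontractive mappings $S_i$ on $\ell^2$ and a starting point for which (1.3) does not converge strongly.*

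*Proof.* In case (a) put $N_j=1$ and $\Gamma_j=\ell_j$. In case (b) put $\Gamma_j=1+\ell_j(1+\log\ell_j)/N_j$. In both cases
$$\Sigma=\sum_jN_j^2(\ell_j+\Gamma_{j+1})/V_j<\infty .$$
By discarding finitely many $a_j$ and renumbering, we may make $\Sigma$ as small as we wish.

*The space.* On $\mathbb C^{N_j}$, let $J_j$ multiply the $l$th coordinate by $\mathbf i\pi(l-\frac12)$. Then $J_j$ is skew-adjoint and $\|J_j\|\le\pi N_j$. The unit vector $N_j^{-1/2}(1,\dots,1)$ is orthogonal to its image under $\exp J_j$, since that image has purely imaginary coordinates.

In $\ell^2$ choose an orthonormal sequence $\{e_j\}$ and subspaces $E_j'$ of dimension $2N_j-2$, orthogonal to each other and to all the $e_l$. Identify $E_j=\operatorname{span}\{e_j,e_{j+1}\}\oplus E_j'$ isometrically with $\mathbb C^{N_j}$ in such a way that
$$e_j=N_j^{-1/2}(1,\dots,1),\qquad e_{j+1}=(\exp J_j)e_j .$$
Extend $J_j$ by zero on $E_j^\perp$, and write $P_j=P_{E_j}$. For $0<s\le1$,
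$$|\langle\exp(sJ_j)e_j,e_j\rangle|=\frac{|\sin(\pi N_js)|}{2N_j\sin(\pi s/2)}\le\frac1{2N_js}.\tag{3.5}$$

*The mappings.* Let $\mu_j$ be the weighted mean at which $V_j$ is attained. Put $f_{ij}=(\mu_j-d_i)/V_j$ for $i\in I_j$, and $f_{ij}=0$ otherwise. Then
$$\sum_i\alpha_if_{ij}=0,\quad\sum_i\alpha_if_{ij}(a_j-d_i)=1,\quad\sum_i\alpha_if_{ij}^2=\frac1{V_j},\quad|f_{ij}|\le\frac{\ell_j}{V_j}.\tag{3.6}$$
Let $g_{ij}=(4\beta/\lambda)\pi^2N_j^2f_{ij}^2$, and define $S_i$ by
$$\lambda(I-S_i)=\sum_j(g_{ij}P_j-f_{ij}J_j).$$
This sum has at most two nonzero terms. If $\Sigma$ is small, then $g_{ij}\le\pi N_j|f_{ij}|$ for all $i,j$, and so
$$\|\lambda(I-S_i)x\|^2\le2\sum_j(g_{ij}^2+\pi^2N_j^2f_{ij}^2)\|P_jx\|^2\le\frac\lambda\beta\sum_jg_{ij}\|P_jx\|^2=\frac{\lambda^2}\beta\langle(I-S_i)x,x\rangle .$$
Hence $S_i$ is $k$-demicontractive. By Lemma 3.1 the steps $U_n=I-\lambda\sum_{i\le m_n}\alpha_i(I-S_i)$ are nonexpansive.

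*The orbit.* For $n\le a_0$ we have $U_n=I$. Let $a_{j-1}<n\le a_j$. Step $n$ uses all indices of $I_l$ for $l<j$ and no index of $I_l$ for $l>j$. By (3.6), the terms containing $J_l$ cancel for $l<j$. Put $\bar g_0=0$ and
$$\bar g_j=\sum_i\alpha_ig_{ij}=(4\beta/\lambda)\pi^2N_j^2/V_j .$$
For $x\in E_j$ we obtain
$$U_nx=x+\omega_nJ_jx-\chi_nx-\bar g_{j-1}\langle x,e_j\rangle e_j,$$
where $\omega_n=\sum_{d_i<n}\alpha_if_{ij}$ and $0\le\chi_n\le\bar g_j$. By (3.6), $\omega_n^2\le1/V_j$ and $\sum_{a_{j-1}<n\le a_j}\omega_n=1$.

Set $v_n=e_1$ for $n\le a_0+1$, and $v_{n+1}=\exp(\omega_nJ_j)v_n$ for $a_{j-1}<n\le a_j$. Then $v_{a_j+1}=e_{j+1}$. For $a_{j-1}<n\le a_j$ we have $v_n\in E_j$ and
$$\|U_nv_n-v_{n+1}\|\le\frac{\pi^2N_j^2}{2V_j}+\bar g_j+\bar g_{j-1}|\langle v_n,e_j\rangle| .$$
Moreover, $\sum_{a_{j-1}<n\le a_j}|\langle v_n,e_j\rangle|\le\Gamma_j$. This is clear in case (a). In case (b) we have $\omega_n=1/\ell_j$ throughout the interval, and the bound follows from (3.5).

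Thus $\sum_n\|U_nv_n-v_{n+1}\|\le\pi^2(\frac12+4\beta/\lambda)\Sigma$. This is at most $1/2$ for small $\Sigma$, and Lemma 2.4 applies. □

**Theorem 3.2.** *Let $k,\lambda,\{\alpha_i\},\{m_n\}$ be as in (C1)–(C3). Suppose that $t_{Cn}\le t_n/2$ for some integer $C\ge2$ and all large $n$. Then the following are equivalent:*

(i) *(1.3) converges strongly from every starting point, for every problem satisfying (C1) with odd $k$-strictly pseudocontractive mappings;*

(ii) *the same holds for every such problem with linear mappings;*

(iii) *condition (1.5) holds.*

*Proof.* Theorem 3.1 gives (iii)⇒(i), and (i)⇒(ii) is clear. Suppose that $\sum1/\Phi(n)<\infty$. We verify condition (a) of Lemma 3.2.

For large $a$, the regularity assumption gives
$$\sum_{a\le d_i<Ca}\alpha_i=t_a-t_{Ca}\ge t_a/2.\tag{3.7}$$
Let $b\ge a$, and let $V=\sum_{a\le d_i\le Cb}\alpha_i(d_i-\mu)^2$, where $\mu>0$ minimizes this sum. If $\mu>2Ca$, then (3.7) gives $V\ge\mu^2t_a/8$. Since $a^2t_a\le\Phi(a)$, in every case $\mu^2t_a\le8V+4C^2\Phi(a)$. Hence
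$$\sum_{a\le d_i\le Cb}\alpha_id_i^2\le2V+2\mu^2t_a\le18V+8C^2\Phi(a).$$
By (3.7) with $b$ in place of $a$, we also have $b^2t_b\le2\sum_{b\le d_i<Cb}\alpha_id_i^2$. Therefore
$$\Phi(b)\le\Phi(a)+\sum_{a\le d_i<b}\alpha_id_i^2+b^2t_b\le36V+(16C^2+1)\Phi(a).\tag{3.8}$$

Put $L=8C^2(16C^2+1)$. Let $b_j$ be the least $n$ with $\Phi(n)\ge L^j$, and let $a_j=Cb_j$. We use only large $j$. Since $\Phi(n)/n^2$ is nonincreasing,
$$\Phi(b_j)\le4\Phi(b_j-1)<4L^j,\qquad\Phi(a_{j-1})\le4C^2L^{j-1}<L^j .$$
Thus $a_{j-1}<b_j$, and (3.8) with $a=a_{j-1}$ and $b=b_j$ gives $V_j\ge L^j/72$. Finally,
$$\sum_j(b_j-1)L^{-j}=\sum_n\ \sum_{j:\,L^j>\Phi(n)}L^{-j}\le2\sum_n\frac1{\Phi(n)}<\infty .$$
Since $\ell_j+\ell_{j+1}\le Cb_{j+1}$, condition (a) holds, and (ii) fails. □

The regularity assumption cannot be removed from Theorem 3.2. For linear mappings, strong convergence returns when the truncation level grows extremely slowly.

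**Theorem 3.3.** *Assume (C1)–(C3).*

(i) *If all $S_i,T_i$ are linear and $\liminf_n(m_n-\log_2\log n)=-\infty$, then the sequence generated by (1.3) converges strongly to $P_\Omega(x_1,y_1)$.*

(ii) *Suppose that $\alpha_i\ge\vartheta^i$ for some $\vartheta\in(0,1)$ and all large $i$, and that $m_n=\lfloor\log_2\log n\rfloor+s$ for some integer $s$ and all large $n$. Then (1.3) fails to converge strongly for some linear $k$-demicontractive mappings and some starting point.*

*Proof.* (i) Put $H_m=I-F_m$. Since $2\langle H_mu,u\rangle=\|H_mu\|^2+\|u\|^2-\|F_mu\|^2$, (3.2) gives
$$\tfrac c2q_m(u)\le\langle H_mu,u\rangle\le3q_m(u).$$
As $\|F_m^*\|\le1$, it follows with $K=12/c$ that
$$\|H_m^*u\|^2\le2\langle H_mu,u\rangle\le6q_{m+1}(u)\le K\langle H_{m+1}u,u\rangle.\tag{3.9}$$
Also $Fix(F_m)=\Omega_m:=\ker G\cap\bigcap_{i\le m}Fix(R_i)$, and these subspaces decrease to $\Omega$.

After subtracting $P_\Omega u_1$, we may assume that $u_1\perp\Omega$. Let $\varepsilon>0$, and choose $M$ with $\|P_{\Omega_M}u_1\|<\varepsilon$. Write $\hat u_m=u_{d_m+1}$, so that
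$$u_n=F_m^{\,n-d_m-1}\hat u_m\qquad(d_m<n\le d_{m+1}+1).$$
The first $d_M$ steps fix $\Omega_M$ pointwise, and so do their adjoints. Hence $P_{\Omega_M}\hat u_M=P_{\Omega_M}u_1$. By Lemma 2.3 there is $\tau_M\ge1$ with $\|(I+\tau_MH_M)^{-1}\hat u_M\|<\varepsilon$. For $m\ge M$ define
$$\tau_{m+1}=K4^m\tau_m^2,\qquad Q_m=(I+\tau_mH_m)^{-1}.$$
Then $\tau_m$ increases, $\log\tau_m=O(2^m)$, $\|Q_m\|\le1$, and $Q_m$ commutes with $F_m$.

If $u=Q_{m+1}^*v$, then $\tau_{m+1}\langle H_{m+1}u,u\rangle\le\langle v,u\rangle\le\|v\|^2$. So (3.9) gives $\|Q_{m+1}H_m\|\le(K/\tau_{m+1})^{1/2}=2^{-m}/\tau_m$. From the identity $Q_{m+1}=(Q_{m+1}+\tau_mQ_{m+1}H_m)Q_m$ we get
$$\|Q_{m+1}\hat u_{m+1}\|\le(1+2^{-m})\|Q_m\hat u_{m+1}\|\le(1+2^{-m})\|Q_m\hat u_m\| .$$
Thus $\|Q_{m_n}u_n\|\le3\varepsilon$ for all $n>d_M$. Since $I=Q_m+\tau_mQ_mH_m$,
$$\|u_n\|\le3\varepsilon+\tau_{m_n}\|u_n-u_{n+1}\| .$$

Suppose that $\lim\|u_n\|>3\varepsilon$. By (3.2), $\sum\|u_n-u_{n+1}\|^2<\infty$, so $\sum_n\tau_{m_n}^{-2}<\infty$. The terms of this series are nonincreasing, and hence $n\le\tau_{m_n}^2$ for large $n$. This gives $\log n=O(2^{m_n})$, contrary to the hypothesis. As $\varepsilon$ was arbitrary, $u_n\to0$.

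(ii) For large $j$ we have $d_j=\lceil\exp(2^{j-s})\rceil-1$. Take $a_j=d_j$ in Lemma 3.2, starting from a large $j$. Then $I_j=\{j-1,j\}$, $\ \ell_j\sim\exp(2^{j-s})$, $\ \ell_{j+1}\sim\ell_j^2$, and
$$V_j=\frac{\alpha_{j-1}\alpha_j}{\alpha_{j-1}+\alpha_j}\ell_j^2\ge\tfrac12\vartheta^j\ell_j^2 .$$
With $N_j=\lceil\ell_j^{1/4}(\vartheta/4)^j\rceil$ we obtain
$$\frac{N_j^2\ell_j}{V_j}=O(\ell_j^{-1/2}),\qquad\frac{N_j^2\,\ell_{j+1}(1+\log\ell_{j+1})}{V_jN_{j+1}}=O(2^{-j}).$$
Thus condition (b) holds. □

We now turn to the cyclic algorithm.

**Theorem 3.4.** *Assume (C1) and (C3). Suppose that all the sets $Fix(S_i)$ and $Fix(T_i)$ are symmetric, and that there is $\kappa>0$ such that*
$$\operatorname{dist}(x,Fix(S_i))\le\kappa\|x-S_ix\|,\qquad\operatorname{dist}(y,Fix(T_i))\le\kappa\|y-T_iy\|$$
*for all $i,x,y$. If (1.6) holds, then the sequence generated by (1.4) converges strongly to a point of $\Omega$.*

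*Proof.* Symmetry and convexity give $0\in\Omega$. Write
$$v_{n,0}=Wu_n,\quad\delta_{n,0}=u_n-v_{n,0},\quad\delta_{n,i}=\lambda D_iv_{n,i-1},\quad v_{n,i}=v_{n,i-1}-\delta_{n,i},$$
so that $u_{n+1}=v_{n,m_n}$. Put
$$\varepsilon_n^2=\gamma\|Gu_n\|^2+\sum_{i=0}^{m_n}\|\delta_{n,i}\|^2,\qquad\eta_n=\sum_{i=1}^{m_n}\langle\delta_{n,i},v_{n,i-1}\rangle .$$
By Lemma 3.1, $r=\lim\|u_n\|$ exists, $\sum\varepsilon_n^2<\infty$ and $\sum\eta_n<\infty$. With $K=1+\kappa/\lambda$ we have, for $1\le i\le m_n$,
$$\operatorname{dist}(u_n,Fix(R_i))\le\|u_n-v_{n,i-1}\|+\frac\kappa\lambda\|\delta_{n,i}\|\le K\sqrt i\,\varepsilon_n.\tag{3.10}$$
Since also $Gu_n\to0$, all weak cluster points lie in $\Omega$. By Lemma 2.1, $u_n\rightharpoonup u^*\in\Omega$.

If $p\in Fix(R_i)$, then Definition 2.1(i), applied to $p$ and to $-p$, gives $|\langle\delta_{l,i},p\rangle|\le\langle\delta_{l,i},v_{l,i-1}\rangle$. For $l\le n$ and $1\le i\le m_l$, take $p=P_{Fix(R_i)}u_n$ and use (3.10). Summing over $i$, we find
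$$|\langle u_l-u_{l+1},u_n\rangle|\le\gamma|\langle Gu_l,Gu_n\rangle|+\eta_l+K\varepsilon_n\sum_{i=1}^{m_l}\sqrt i\,\|\delta_{l,i}\|\le\eta_l+(1+K)m_n\varepsilon_n\varepsilon_l .$$
Hence, for $N<n$,
$$|\langle u_N-u_n,u_n\rangle|\le\sum_{l\ge N}\eta_l+(1+K)\Delta_n,\qquad\Delta_n=m_n\varepsilon_n\sum_{l\le n}\varepsilon_l.\tag{3.11}$$

Lemma 2.2 and the Cauchy–Schwarz inequality give $\sum_n\Delta_n/(nm_n)\le2\sum_n\varepsilon_n^2$. By (1.6), $\liminf\Delta_n=0$. So (3.11) yields $|\langle u_N,u^*\rangle-r^2|\le\sum_{l\ge N}\eta_l$. Letting $N\to\infty$, we get $\|u^*\|=r$, and therefore $u_n\to u^*$. □

The converse is more delicate, because the order is prescribed and each subspace, once introduced, acts in every later sweep.

**Theorem 3.5.** *Let $\{m_n\}$ satisfy (C3), and suppose that $m_{Cn}>m_n$ for some integer $C\ge2$ and all large $n$. Then the iteration*
$$x_{n+1}=P_{L_{m_n}}\cdots P_{L_2}P_{L_1}x_n$$
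*converges strongly for every sequence $\{L_i\}$ of closed subspaces of a Hilbert space and every $x_1$ if and only if (1.6) holds.*

*Proof.* Sufficiency is a case of Theorem 3.4. Suppose that $\sum1/(nm_n)<\infty$.

**Step 1: the indices.** For large $j$, choose $b_j\in(C^{2j},C^{2j+1}]$ with $m_{b_j}>m_{b_j-1}$. Put
$$s_j=m_{b_j},\qquad\ell_j=b_{j+1}-b_j,\qquad K_j=\min\{\lfloor s_j/2\rfloor,C^j\}.$$
The index $s_j$ is first used in sweep $b_j$, and $C^{2j+1}\le\ell_j\le C^{2j+3}$. Cauchy condensation gives $\sum1/s_j<\infty$. Since $s_j$ increases, $s_j/j\to\infty$. Moreover,
$$\sum_j\Big(\frac1{K_j}+\frac{K_j}{\ell_j}\Big)<\infty,\qquad\ell_j\le C^4\ell_{j-1}.\tag{3.12}$$

We use only $j\ge j_0$, where $j_0$ will be large. Call the indices $s_j$, $j\ge j_0$, *switches*, and call all other indices *ordinary*. At least $s_j-j\ge K_j$ ordinary indices precede $s_j$.

**Step 2: a rotation made of projections.** For $K=K_j$, consider the unit vectors
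$$h_{j,l}=\big(\sqrt{1-1/K},\ K^{-1/2}e^{-2\pi\mathbf il/K}\big)\in\mathbb C^2,\qquad0\le l\le K,$$
and put $f_j=h_{j,0}=h_{j,K}$. Projecting successively onto the real planes $\mathbb Ch_{j,1},\dots,\mathbb Ch_{j,K}$ multiplies each vector of $\mathbb Cf_j$ by
$$\zeta_j=\Big(1+\frac{e^{2\pi\mathbf i/K}-1}K\Big)^K=1+\frac{2\pi\mathbf i}K+O(K^{-2}).$$
Define
$$\omega_j=\frac\pi{2(\ell_j-1)},\qquad\sigma_j=\frac{\omega_j}{\operatorname{Im}\zeta_j},\qquad\xi_j=\sigma_j(1-\operatorname{Re}\zeta_j).$$
For large $j_0$ we have $0<\sigma_j<1$ and $\xi_j\ge0$, and
$$\sigma_j=O(K_j/\ell_j),\qquad\xi_j=O\big(1/(K_j\ell_j)\big).\tag{3.13}$$

**Step 3: the subspaces.** For $j\ge j_0$ let $Y_j=\mathbb Re_j\oplus\mathbb C^2$, where $e_j$ is a unit vector and this copy of $\mathbb C^2$ carries the vectors $h_{j,l}$. Let $Y_{j_0-1}$ be spanned by a unit vector $q_{j_0-1}$, and put $\xi_{j_0-1}=0$. Our space is the orthogonal sum of all the $Y_j$. For $j\ge j_0$ set
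$$p_j=\sqrt{1-\sigma_j}\,q_{j-1}+\sqrt{\sigma_j}\,f_j,\qquad q_j=\sqrt{1-\sigma_j}\,e_j+\sqrt{\sigma_j}\,\mathbf if_j,\qquad\Pi_j=\operatorname{span}\{p_j,q_j\}.$$
The vectors $p_j,q_j$ are orthonormal, and $q_j\in Y_j$.

For a switch, define
$$L_{s_j}=\Pi_j\oplus\bigoplus_{j'>j}Y_{j'} .$$
If $i$ is the $l$th ordinary index, define $L_i=Y_{j_0-1}\oplus\bigoplus_{j\ge j_0}L_{i,j}$, where
$$L_{i,j}=\mathbb Re_j\oplus\mathbb Ch_{j,l}\ \text{ if }l\le K_j,\qquad L_{i,j}=Y_j\ \text{ if }l>K_j .$$
Thus ordinary projections act separately on each $Y_j$. Those that follow $s_j$ act as the identity on every $Y_{j'}$ with $j'\le j$.

**Step 4: one sweep.** Let $\Lambda$ be the linear map that fixes $q_{j_0-1}$ and every $e_j$, and multiplies $\mathbb Cf_j$ by $\zeta_j$. Write $U_n=P_{L_{m_n}}\cdots P_{L_1}$. We claim that
$$U_nx=P_{\Pi_j}\Lambda x\qquad\text{for }b_j\le n<b_{j+1}\text{ and }x\in\mathbb Rq_{j-1}\oplus\mathbb Re_j\oplus\mathbb Cf_j.\tag{3.14}$$

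The last switch in such a sweep is $s_j$. Write $x=x'+x''$ with $x'\in\mathbb Rq_{j-1}$ and $x''\in Y_j$. Switches before $s_j$ fix $Y_j$, so Step 2 shows that $x''$ has become $\Lambda x''$ when $s_j$ is reached.

In the same way, for $j>j_0$, the vector $x'$ has become $\Lambda x'$ when $s_{j-1}$ is reached. That switch sends it to $P_{\Pi_{j-1}}\Lambda x'$, which then stays unchanged until $s_j$. On $\bigoplus_{j'<j}Y_{j'}$ the projection $P_{\Pi_j}$ depends only on the inner product with $q_{j-1}\in\Pi_{j-1}$. Hence $P_{\Pi_j}P_{\Pi_{j-1}}\Lambda x'=P_{\Pi_j}\Lambda x'$. For $j=j_0$, the vector $x'=\Lambda x'$ is unchanged until $s_j$.

The projections after $s_j$ fix $\Pi_j$, and (3.14) follows.

We have $\langle\Lambda q_{j-1},q_{j-1}\rangle=1-\xi_{j-1}$. Therefore (3.14) gives
$$U_{b_j}q_{j-1}=\sqrt{1-\sigma_j}\,(1-\xi_{j-1})\,p_j.\tag{3.15}$$
It also shows that, for $b_j\le n<b_{j+1}$, the matrix of $U_n$ on $\Pi_j$ in the basis $p_j,q_j$ is
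$$\begin{pmatrix}1-\xi_j-(1-\sigma_j)\xi_{j-1}&-\omega_j\\ \omega_j&1-\xi_j\end{pmatrix}.$$
This matrix differs in norm from the rotation through $\omega_j$ by at most $\omega_j^2/2+\xi_j+\xi_{j-1}$.

**Step 5: divergence.** Put $v_n=q_{j_0-1}$ for $n\le b_{j_0}$. This vector is fixed by all sweeps before $b_{j_0}$. For $b_j<n\le b_{j+1}$ put
$$v_n=\cos\big((n-b_j-1)\omega_j\big)\,p_j+\sin\big((n-b_j-1)\omega_j\big)\,q_j .$$
Then $v_{b_j+1}=p_j$ and $v_{b_{j+1}}=q_j$, and $\{q_j\}$ is orthonormal. By Step 4, (3.12) and (3.13),
$$\sum_{b_j\le n<b_{j+1}}\|U_nv_n-v_{n+1}\|\le\sigma_j+\ell_j\Big(\frac{\omega_j^2}2+\xi_j+\xi_{j-1}\Big)=O\Big(\frac{K_j}{\ell_j}+\frac1{K_j}+\frac1{K_{j-1}}\Big).$$
The implied constant does not depend on $j_0$. By (3.12), the sum over $j\ge j_0$ is at most $1/2$ when $j_0$ is large. Lemma 2.4 completes the proof. □

**Remark 3.1.**

(i) For linear mappings every step is a linear contraction that fixes $\Omega$. By Lemma 2.3, the limit in Theorems 3.1 and 3.4 is then $P_\Omega(x_1,y_1)$. Translating by a solution extends Theorems 3.1, 3.3(i) and 3.4 to the corresponding affine problems with $\Omega\ne\emptyset$.

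(ii) The divergent sequences constructed above still converge weakly to a solution, since the proofs of weak convergence did not use (1.5) or (1.6).

(iii) As a restriction on growth, (1.6) is exact without any regularity assumption. Let $\{g_n\}$ satisfy (C3). Then every truncation $m_n\le g_n$ satisfying (C3) gives strong convergence for all families of subspaces if and only if $\sum1/(ng_n)=\infty$. Sufficiency follows from Theorem 3.4. If the series converges, then $g_n/\log n\to\infty$, and Theorem 3.5 applies to $m_n=\lfloor g_n/2\rfloor+\lfloor\log_2n\rfloor$, with finitely many initial terms replaced by $1$.

## 4. Examples for the main results

Table 1 lists the parameters $s>0$ for which strong convergence is guaranteed. For (1.3) this refers to all problems with linear $k$-demicontractive mappings. For (1.4) it refers to all problems with orthogonal projections and $\lambda=1$. The formulas for $m_n$ are meant for large $n$.

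**Table 1.** Exact ranges of strong convergence

| Algorithm | Weights $\alpha_i$ | Level $m_n$ | Guaranteed exactly when |
|---|---|---|---|
| (1.3) | proportional to $i^{-s}$, $s>1$ | $n$ | $s\ge2$ |
| (1.3) | proportional to $i^{-2}\log^s(i+1)$ | $n$ | $s\le1$ |
| (1.3) | $2^{-i}$ | $\lfloor s\log_2n\rfloor$ | $s\ge1$ |
| (1.3) | $2^{-i}$ | $\lfloor s\log_2\log n\rfloor$ | $s<1$ |
| (1.4) | – | $\lfloor\log^sn\rfloor$ | $s\le1$ |
| (1.4) | – | $\lfloor n^s\rfloor$ | never |

In the first three rows $t_n$ has order $n^{1-s}$, $n^{-1}\log^sn$ and $n^{-s}$, and Theorem 3.2 applies. The first row shows that the viscosity term cannot simply be deleted from the algorithm of [12], even for linear mappings.

In the fourth row, the cases $s<1$ and $s=1$ are Theorem 3.3. For $s>1$, use Lemma 3.2(a) with $a_j=d_j\sim\exp(2^{j/s})$ and $V_j\ge2^{-j-1}\ell_j^2$. The last two rows follow from Theorems 3.4 and 3.5. The last row with $s=1$ is the order $1;\,1,2;\,1,2,3;\dots$.

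One might hope to avoid these restrictions by visiting each subspace with bounded gaps, the bound depending on the subspace. Sakai [18] asked whether this ensures strong convergence; see also [10, Section 4.3.5]. It does not. The following example is elementary and may have been noticed elsewhere.

**Example 4.1.** Split $\mathbb N$ into consecutive blocks $B_1,B_2,\dots$ of sizes $N_j=(j+1)^2$. If $i$ is the $l$th member of $B_j$, let $L_i\subset\ell^2$ be the hyperplane orthogonal to
$$-\sin\frac{l\pi}{2N_j}\,e_j+\cos\frac{l\pi}{2N_j}\,e_{j+1},$$
where $\{e_j\}$ is the standard basis. Choose increasing powers of two $r_i\ge2^{i+1}$ with $r_i\ge2\max B_{j+1}$ for $i\in B_j$.

Successively for $i=1,2,\dots$, let $a_i$ be the first time not yet assigned, and project onto $L_i$ at the times $a_i,\ a_i+r_i,\ a_i+2r_i,\dots$. These progressions are disjoint, because each $r_i$ divides the next, and they cover $\mathbb N$. Counting the times before $a_i$ gives $a_i-1\le i-1+(a_i-1)/2$, so $a_i<2i$.

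Start at $e_1$. The first visits to the hyperplanes of $B_j$ carry $e_j$ to $\cos^{N_j}(\pi/(2N_j))\,e_{j+1}$. Every later visit to one of them occurs after all first visits for $B_{j+1}$. By induction the iterate is then orthogonal to $e_j$ and $e_{j+1}$, so the visit has no effect. Since $\prod_j\cos^{N_j}(\pi/(2N_j))>0$, the iterates do not converge strongly, although every hyperplane is visited periodically.
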